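# A Self-Calibrated Relaxed Projection Algorithm for Nonconvex Feasibility Problems in Random Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility problem asks for a common point of several closed sets. Optimal rates of projection methods are known for subspaces, whereas most guarantees for nonconvex sets are local. We consider a fixed number $m$ of closed sets in $\mathbb R^n$, with $n$ large, rotated independently and uniformly about an unknown common point. No convexity or smoothness is assumed. We require only that the root mean square distance from a Gaussian perturbation of that point to the $i$-th set grows with the noise level at slope at least $\sqrt{c_i}$, for a known $c_i\in(0,1)$.

We propose a relaxed projection algorithm that reads its relaxation parameter from the projection just computed. It takes a bound on the initial error as input. For any fixed number of projections and a start independent of the rotations, it attains the minimax error over this class of problems as $n\to\infty$. If $\sum_i c_i>1$, a restarted version reduces the error linearly from any starting point, with high probability, for exponentially many (in $n$) sweeps. Its rate per sweep is arbitrarily close to the solution $\rho\in(0,1)$ of $\rho^2=\prod_i(1-c_i+c_i\rho^2)$. The threshold is sharp for recovering the point. Among dimension-free guarantees, the rate is optimal for cyclic methods, and for all projection methods when $m=2$ or the $c_i$ are equal. The upper bounds tolerate a small inconsistency.

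**Keywords:** Feasibility problem, Nonconvex sets, Relaxed projection, Statistical dimension, Linear convergence, Oracle complexity

## 1 Introduction

We study the problem
$$
\text{find } x\in\mathbb R^n \text{ such that } x\in X_1\cap\dots\cap X_m, \tag{1}
$$
where $m\ge2$ and the closed sets $X_i$ are accessed through their projections.

For two subspaces, the rates of alternating projections, Douglas–Rachford splitting and their relaxations are determined by the principal angles [3, 4], and the exact oracle complexity is known [5]. Shen and Liang [1] compare these methods and introduce the composed alternating relaxed projection algorithm (CARPA), together with a non-stationary version; see also [2]. They leave nonconvex and infeasible problems for future work. For nonconvex sets, one typically obtains local linear convergence under regularity assumptions [6, 7], or convergence to a stationary point [8].

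More can be said when the sets are in random position, as in compressed sensing. For convex cones, the statistical dimensions decide whether the common point is unique [9, 10]. Projected gradient descent recovers a point of a nonconvex set from Gaussian measurements whose number exceeds a constant multiple of the statistical dimension [11]. Message passing algorithms reach the convex threshold [12], and the analyses in [12, 14, 15] cover Lipschitz denoisers for a fixed number of iterations. They do not apply to nonconvex projections, which are discontinuous.

### 1.1 Motivation and contribution

The comparisons in [1] show that the best relaxation depends on geometry that the user does not know. For a nonconvex set, this geometry can also change abruptly with the distance to the solution. We therefore ask whether the right relaxation can be measured, and whether it recovers the speed available for subspaces.

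For sets in random position, both answers are positive. We perturb the current point slightly, project it, and move along the projection line until the perturbation is cancelled in its own direction. The contributions are as follows.

- **Exact complexity.** Under a slope condition with constants $c_i$ (Definition 2.2), we determine the minimax error after $N$ projections, for fixed $m,N$ and $n\to\infty$, from a start independent of the rotations (Theorems 3.2 and 4.1). The lower bound covers all adaptive randomized algorithms. It holds already for affine subspaces, so nonconvexity does not increase the minimax error.
- **Global linear decay.** If $\sum_i c_i>1$, a restarted version has rate arbitrarily close to $\rho$ per sweep, for $e^{\Omega(n)}$ sweeps and with high probability (Theorem 3.5). The start may depend on the sets. Inconsistent problems are solved up to a constant multiple of the inconsistency.

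The second result requires a stability argument, because the same rotations are reused and there is no Lipschitz bound to propagate errors. We replace that bound by a change of Gaussian measure with a sharp constant.

### 1.2 Paper organization

Section 2 describes the model and the basic tools. Section 3 presents the two algorithms and their guarantees. Section 4 proves the lower bound and treats linear inverse problems. Two longer proofs are given in the appendices.

## 2 Mathematical background

A *probe* is a random vector $\xi\sim\mathcal N(0,\mathrm{Id}/n)$. For a nonempty closed set $X$, let $P_X$ be a Borel selection of the nearest point. The nearest point is unique almost everywhere, and our algorithms project only points that have a density given the sets, so the selection is immaterial.

**Sets in random position.**

**Definition 2.1.** The sets are in *random position about $x^\star$* if $X_i=x^\star+U_iK_i$, where the $K_i$ are fixed nonempty closed sets and the $U_i$ are independent Haar orthogonal matrices.

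**Definition 2.2 (Slope condition).** Put $D_K(t)=(\mathbb E\operatorname{dist}^2(t\xi,K))^{1/2}$, a $1$-Lipschitz function of $t\ge0$. For $c\in(0,1)$ and $\nu\ge0$, the set $K$ satisfies $\mathrm S(c,\nu)$ if $D_K(0)\le\nu$ and
$$
D_K(t)-D_K(s)\ge\sqrt c\,(t-s)-\nu\qquad(0\le s\le t).
$$

For $\nu=0$, the point $x^\star$ solves (1). Positive $\nu$ allows inconsistency: if $K$ satisfies $\mathrm S(c,0)$, then $K+b$ satisfies $\mathrm S(c,2\|b\|)$.

For $0\in K$, let $\mathcal C$ be the closure of $\bigcup_{t>0}tK$, which need not be convex. Its normalized statistical dimension is $\delta(K)=\mathbb E\|P_{\mathcal C}\xi\|^2=1-\mathbb E\operatorname{dist}^2(\xi,\mathcal C)$.

**Proposition 2.3.** Let $K\ni0$ be closed and $r\in(0,1)$. Each of the following implies $\mathrm S(1-r,0)$:

1. $K$ is star-shaped about $0$ (for instance convex, or a cone) and $\delta(K)\le r$;
2. $\mathbb E\|P_K(t\xi)\|^2\le rt^2$ for all $t>0$;
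3. $4\delta(K)\le r$.

*Proof.* Write $D=D_K$. In case 1, the sets $K/t$ shrink as $t$ grows. Hence $D(t)/t$ is nondecreasing and at least $\sqrt{1-r}$, which gives the claim.

In case 2, put $p=P_K(t\xi)$. For almost every $t$,
$$
2tDD'=2\,\mathbb E\langle t\xi,t\xi-p\rangle=t^2+D^2-\mathbb E\|p\|^2\ge(1-r)t^2+D^2.
$$
Thus $D>0$ and $D'\ge\sqrt{1-r}$ almost everywhere.

In case 3, $\|p\|^2\le2t\langle\xi,p\rangle\le2t\|P_{\mathcal C}\xi\|\|p\|$, so case 2 applies. ∎

**Orders and weights.** Fix $c_i\in(0,1)$ and put $a_i=c_i/(1-c_i)$. An *order* is a word $\sigma=(i_1,\dots,i_N)$ in $\{1,\dots,m\}$. Let $I_k$ consist of the last visit before step $k$ to each set other than $i_k$, where such a visit exists. Let $I$ consist of the last visits to all visited sets. For $\beta\in[0,1/4]$, define
$$
w_k=1+\sum_{l\in I_k}s_l,\qquad s_k=(1-\beta)a_{i_k}w_k,\qquad \Pi_\beta(\sigma)=1+\sum_{l\in I}s_l. \tag{2}
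$$
Write $\Pi=\Pi_0$, and let $\Pi^\star_N$ be its maximum over orders of length $N$. An order is *cyclic* if it repeats a fixed permutation of the sets. A *sweep* consists of $m$ steps.

**Lemma 2.4.** Let $\beta=0$.

1. If $\sum_i c_i<1$, then $\Pi^\star_N\le(1-\sum_i c_i)^{-1}$.
2. If $\sum_i c_i>1$, there is a unique $\rho\in(0,1)$ with
$$
\rho^2=\prod_{i=1}^m(1-c_i+c_i\rho^2). \tag{3}
$$
For cyclic orders, $s_k$ and $w_k$ lie between positive constant multiples of $\rho^{-2k/m}$.
3. If $m=2$ or all $c_i$ are equal, a cyclic order attains $\Pi_N^\star$.

*Proof.* By induction, the weight attached to each set never decreases. Just after a visit to set $i$, its weight is $c_i$ times the current value of $\Pi$. Hence $\Pi\le1+\Pi\sum_i c_i$, which proves part 1.

For part 2, existence and uniqueness follow from strict convexity of the right side of (3) in $\rho^2$. Extend the order periodically to $k\in\mathbb Z$. Set $T_0=1$, $T_k=T_{k-1}/(1-c_{i_k}+c_{i_k}\rho^2)$ and $\bar s_k=c_{i_k}T_k$. Then $\bar s_{k-m}=\rho^2\bar s_k$ and $T_k-T_{k-1}=\bar s_k-\bar s_{k-m}$. Summing from $-\infty$ gives $T_k=\bar s_k+\dots+\bar s_{k-m+1}$, so
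$$
\bar s_k=a_{i_k}(\bar s_{k-1}+\dots+\bar s_{k-m+1}).
$$
By comparison with (2), the ratio $s_k/\bar s_k$ never falls below its minimum over $k\le m$. Its running maximum increases by at most $a_{i_k}/\bar s_k$, which is summable.

For part 3, an immediate repetition of a set changes nothing, which settles $m=2$. For equal $c_i$, the cyclic weights form a nondecreasing sequence. Since $I_k$ has at most $m-1$ elements, induction shows that they dominate the weights of any other order. ∎

For small $\beta>0$, part 2 applies with $(1-\beta)a_i$ in place of $a_i$. The resulting root $\rho_\beta$ tends to $\rho$ as $\beta\to0$.

**Exploring the rotations.** We reveal the $U_i$ one vector at a time, following the conditioning method of [20, 14]. Put $U_0=\mathrm{Id}$.

**Definition 2.5.** An *exploration* of length $J$ is an orthonormal sequence $b_1,\dots,b_J$ with labels in $\{0,\dots,m\}$, built as follows. At stage $j$, draw a fresh random variable, independent of the rotations and the past. Using it and the data already revealed, choose a label $i$ and a unit vector $U_i^\top b_j$ orthogonal to $U_i^\top b_1,\dots,U_i^\top b_{j-1}$. Then reveal $b_j$ and all $U_l^\top b_j$.

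Let $\mathcal F_j$ be the resulting filtration and $E_j=\operatorname{span}(b_1,\dots,b_j)$. The *own space* $O_i$ is spanned by the vectors with label $i$, and the *foreign space* $F_i$ by all the others. We say that $b_j$ *comes from a probe* $\xi$ if it has label $0$ and is obtained from the fresh probe $\xi$ by Gram–Schmidt.

Given $\varepsilon\in(0,1/2)$, call an event *rare* if its probability is at most $C'e^{-\kappa_0n\varepsilon^2}$. Here $\kappa_0>0$ is an absolute constant, and $C'$ may depend on every parameter except $n$ and the sets.

**Lemma 2.6.** Fix $i\ge1$. After adding auxiliary fresh variables, there are $\mathcal F_j$-measurable probes $h_j$, each independent of $\mathcal F_{j-1}$, such that outside a rare event $g_j=U_ih_j$ satisfies
$$
\|g_j-b_j\|\le\varepsilon\quad\text{for every } j \text{ with label different from } i.
$$
If $b_j$ comes from a probe $\xi$, one may take $g_j=\xi$. At a stage with predetermined label $i$, any fresh probe may serve as $h_j$.

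*Proof.* By induction, given $\mathcal F_j$, the rotations are independent, and each is uniform subject to its revealed values. So if the label of $b_j$ is not $i$, then $U_i^\top b_j$ is conditionally uniform on the unit sphere of $V^\perp$, where $V=U_i^\top E_{j-1}$. With an auxiliary probe $\zeta$, set
$$
h_j=\|P_{V^\perp}\zeta\|\,U_i^\top b_j+P_V\zeta.
$$
This vector is conditionally a probe. Outside a rare event, $\|P_V\zeta\|\le\varepsilon/2$ and $|\|P_{V^\perp}\zeta\|-1|\le\varepsilon/2$. The same estimates apply to $h_j=U_i^\top\xi$ when $b_j$ comes from $\xi$. At label $i$, take $h_j=\zeta$ or the prescribed probe. ∎

We also use a standard consequence of the Cameron–Martin formula.

**Lemma 2.7 (Gaussian shift).** Let $\zeta\sim\mathcal N(0,\mathrm{Id}/n)$, in any dimension, be independent of a random element $Z$. Let $e=e(Z)$ satisfy $\|e\|\le A$, and let $t>0$. For any measurable set $\mathcal A$,
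$$
\mathbb P\big((Z,\zeta)\in\mathcal A\big)\le e^{-n(t+A)^2/2}\quad\Longrightarrow\quad\mathbb P\big((Z,\zeta+e)\in\mathcal A\big)\le e^{-nt^2/2}.
$$

*Proof.* Assume $A>0$. The likelihood ratio $\exp(n\langle e,\zeta\rangle-n\|e\|^2/2)$ has $L^p$ norm at most $e^{(p-1)nA^2/2}$. Apply Hölder's inequality with $p=1+t/A$. ∎

## 3 A self-calibrated relaxed projection algorithm

Throughout this section, the sets are in random position about $x^\star$ and $K_i$ satisfies $\mathrm S(c_i,\nu)$. In the proofs we translate so that $x^\star=0$.

### 3.1 The proposed algorithm

> **Algorithm 1: Self-calibrated relaxed projections**
>
> **Input:** a point $z$, a radius $R$, an order $\sigma$, and $\beta\in(0,1/4]$, with weights (2).
>
> **For** $k=1,\dots,N$, draw a probe $\xi_k$, put $\tau_k=\beta R/\sqrt{w_k}$, and compute
> $$
> \begin{aligned}
> z_k&=\frac{1}{w_k}\Big(z+\sum_{l\in I_k}s_ly_l\Big), & q_k&=z_k+\tau_k\xi_k,\\
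> d_k&=q_k-P_{X_{i_k}}(q_k), & \alpha_k&=\frac{\tau_k\|\xi_k\|^2}{\langle d_k,\xi_k\rangle},\\
> y_k&=q_k-\alpha_kd_k.
> \end{aligned}
> $$
> **Output:** $\hat x=\big(z+\sum_{l\in I}s_ly_l\big)/\Pi_\beta(\sigma)$.

Set $\alpha_k=0$ if its denominator vanishes. Each step uses one projection. The point $y_k$ is the relaxed projection of $q_k$ for which $y_k-z_k\perp\xi_k$.

The next lemma says that a step at set $i$ takes an error near $F_i$ to an error near $O_i$, and divides its squared norm by at least about $a_i$. Errors produced by different sets are therefore nearly orthogonal, which explains the weights.

**Lemma 3.1 (One step).** Fix $c\in(0,1)$ and $B\ge1$, and put $a=c/(1-c)$. There are $C,\eta_0>0$, depending only on $c,B$, with the following property.

Let $X_i=U_iK_i$, where $K_i$ satisfies $\mathrm S(c,\varepsilon)$. Consider an exploration with deterministic labels and length $p\le J$, whose last vector comes from a probe $\xi$. Write $O=O_i$ and $F=F_i$. For an $\mathcal F_{p-1}$-measurable $z\in E_{p-1}$, put
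$$
q=z+\xi,\qquad d=q-P_{X_i}(q),\qquad y=q-\frac{\|\xi\|^2}{\langle d,\xi\rangle}\,d,\qquad e_j=\|P_{O\cap E_j^\perp}z\|+J\varepsilon.
$$
Outside a rare event, if $\|z\|\le B$ and $e_0\le\eta_0$, then for all $0\le j<p$:

- (a) $\|y\|\le(a^{-1/2}+C\sqrt{e_0})\,\|q\|$;
- (b) $\|P_{F\cap E_j^\perp}y\|\le Ce_j$;
- (c) $\|P_Fy\|\le\big(a^{-1/2}+C\sqrt{e_0}+C\|P_{E_j}z\|\big)\|P_Oz\|+Ce_j$;
- (d) $|\langle y,g_l\rangle|\le Ce_0$ for every $l<p$ with label $i$, where $g_l$ is as in Lemma 2.6.

The proof is in Appendix A.

**Theorem 3.2 (Error after $N$ projections).** Fix $c_1,\dots,c_m$, an order $\sigma$ and $\epsilon>0$. There are $\beta,\nu_0,\kappa>0$ and $n_0$, depending only on these data, such that the following holds for $n\ge n_0$. Let $R>0$ be deterministic and $\nu\le\nu_0R$. If $z$ is independent of the rotations and $\|z-x^\star\|\le R$, then with probability at least $1-e^{-\kappa n}$,
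$$
\|\hat x-x^\star\|\le(1+\epsilon)\,\frac{R}{\sqrt{\Pi(\sigma)}}.
$$

*Proof.* Take $R=1$. The run defines an exploration. The vector $b_1$ has label $0$ and $z\in E_1$. The vector $b_{2k}$ comes from $\xi_k$. The vector $b_{2k+1}$ has label $i_k$ and is chosen so that $y_k\in E_{2k+1}$. This is admissible because $U_{i_k}^\top y_k$ is a function of the revealed vectors $U_{i_k}^\top q_k$ and $U_{i_k}^\top\xi_k$.

Put $\mu_l=\sqrt{s_l}\,\|P_{F_{i_l}}y_l\|$. If $s_l\|y_l\|^2\le1$ for $l<k$, orthogonality of the own spaces gives
$$
\sqrt{w_k}\,\|z_k\|\le1+\sum_{l\in I_k}\mu_l,\qquad\sqrt{w_k}\,\|P_{O_{i_k}}z_k\|\le\sum_{l\in I_k}\mu_l. \tag{4}
$$

Fix $\beta$, take $\varepsilon$ small, and set $\nu_0=\varepsilon\min_k\tau_k$. We show by induction that, outside a rare event, $s_k\|y_k\|^2\le1$ and $\mu_k=O(\varepsilon)$, with constants independent of $\varepsilon$, $n$ and the sets. After division by $\tau_k$, (4) lets us apply Lemma 3.1 with $B=2/\beta$ and $e_0=O(\varepsilon)$. Part (b) with $j=0$ gives $\mu_k=O(\varepsilon)$. Since $\langle z_k,\xi_k\rangle=O(\varepsilon)$, part (a) gives
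$$
s_k\|y_k\|^2\le(1-\beta)(1+\beta^2)+O(\sqrt\varepsilon)<1.
$$

The argument for (4) now yields $\sqrt{\Pi_\beta(\sigma)}\,\|\hat x\|\le1+O(\varepsilon)$. Choose first $\beta$ and then $\varepsilon$ sufficiently small. ∎

**Remark 3.3 (Relation with existing work).** Making the output error orthogonal to the input error is the principle of orthogonal and vector approximate message passing [13, 14]. The averages are those of expectation propagation [16]. The number $1-1/\alpha_k$ plays the role of the normalized divergence of the projection. Divergences are estimated with a second evaluation in [17], and from the iterates in [18]. The perturbation in Algorithm 1 supplies this estimate and also provides the Gaussian variable that replaces continuity in the analysis.

### 3.2 A restarted version

The constants in the preceding proof grow exponentially with $N$. A plain restart does not repair this: the noise needed to hide the dependence of the new start on the rotations could exceed the progress made. We therefore add a step that removes the component of the error along much older outputs. It is related to the long-memory corrections in [19].

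> **Algorithm 2: Restarted self-calibrated relaxed projections**
>
> **Input:** $z^{(0)}$, $R_0$, $\nu$, $\beta$, $C_0$, and a multiple $L$ of $m$. Put $W=\lceil\sqrt L\rceil$ and $M=\exp(2L^{2/3})$.
>
> **For** $j=0,1,\dots$, as long as $R_j\ge C_0\nu$:
>
> 1. Draw a probe $\xi$. Set $z=z^{(j)}+MR_j\xi$ and $R=2MR_j$.
> 2. Run $L$ steps of Algorithm 1 in cyclic order, with the update of $y_k$ replaced as follows. Draw another probe $\xi_k'$ and put
> $$\tilde y_k=q_k-\alpha_kd_k+\beta Rs_k^{-1/2}\xi_k'.$$
> Let $y_k$ be the projection of $q_k$ onto the affine hull of $\{\tilde y_k\}\cup\{\tilde y_l:l\le k-W,\ i_l=i_k\}$.
> 3. Set $z^{(j+1)}=y_L$ and $R_{j+1}=R/\sqrt{s_L}$.

Each outer iteration uses $L$ projections onto the sets and stores $O(L)$ vectors. The key estimate is that its failure exponent decays subexponentially in $L$.

**Proposition 3.4.** Suppose $\sum_i c_i>1$, and fix a sufficiently small $\beta>0$. For all sufficiently large $L$, put $\varepsilon=\exp(-L^{2/3})$. Suppose step 2 starts from a point $z$ independent of the rotations, with $\|z-x^\star\|\le R$ and $\nu\le\varepsilon\min_k\tau_k$. Then $\|y_L-x^\star\|\le R/\sqrt{s_L}$ outside a rare event.

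The proof is in Appendix B.

**Theorem 3.5 (Global linear decay).** Suppose $\sum_i c_i>1$, let $\rho$ solve (3), and fix $\rho'\in(\rho,1)$. There are $\beta,L,C_0,\kappa,n_0$, depending only on the $c_i$ and $\rho'$, such that the following holds for $n\ge n_0$. Let $R_0>0$ be deterministic, and let $z^{(0)}$ be any point within distance $R_0$ of $x^\star$, possibly depending on the rotations. With probability at least $1-e^{-\kappa n}$,
$$
\|z^{(j)}-x^\star\|\le R_j\le(\rho')^{jL/m}R_0
$$
for all $j\le e^{\kappa n}$ that Algorithm 2 reaches. If $\nu=0$, the algorithm does not stop. If it stops within this horizon, its error is at most $C_0\nu$.

*Proof.* Choose $\beta$ with $\rho_\beta<\rho'$. By Lemma 2.4, for large $L$,
$$
R_{j+1}/R_j=2M/\sqrt{s_L}\le Ce^{2L^{2/3}}\rho_\beta^{L/m}\le(\rho')^{L/m}.
$$
Choose $C_0$ so that $R_j\ge C_0\nu$ implies the condition on $\nu$ in Proposition 3.4.

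Say that outer iteration $j$ fails if $\|z^{(j+1)}\|>R_{j+1}$. First replace $z^{(j)}$ by $0$. The start $MR_j\xi$ is then independent of the rotations, and has norm at most $R$ outside a rare event. For large $n$, Proposition 3.4 bounds the failure probability by $e^{-n(2t)^2/2}$, where $t=\kappa_1\varepsilon$ and $\kappa_1>0$ is absolute.

Restoring $z^{(j)}$ shifts $\xi$ by $z^{(j)}/(MR_j)$. On the event $\|z^{(j)}\|\le R_j$, this shift has norm at most $1/M=\varepsilon^2$, which is at most $t$ for large $L$. Apply Lemma 2.7, with $Z$ comprising the rotations and all other randomness. It gives
$$
\mathbb P\big(\|z^{(j)}\|\le R_j,\ \|z^{(j+1)}\|>R_{j+1}\big)\le e^{-nt^2/2}.
$$
A union bound completes the proof, with $\kappa=t^2/5$. ∎

## 4 Optimality and examples

### 4.1 Feasibility of affine subspaces

A *projection method* chooses a set and a point, receives the projection, and repeats. Its choices and final output may be arbitrary measurable functions of its past observations and an independent random seed.

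**Theorem 4.1 (Lower bound).** Fix $c_1,\dots,c_m$, $N$ and $\epsilon>0$. Let $K_i$ be subspaces of codimensions $\lceil c_in\rceil$, so that $\mathrm S(c_i,0)$ holds. Place them in random position about an independent point $x^\star$, uniform on the unit sphere. Uniformly over projection methods that use $N$ projections,
$$
\mathbb P\Big(\|\hat x-x^\star\|\ge\frac{1-\epsilon}{\sqrt{\Pi(\sigma)}}\Big)\longrightarrow1\qquad(n\to\infty),
$$
where $\sigma$ is the order that the method actually uses, which may be adaptive.

*Proof.* Let $Q_i$ be the orthogonal projector onto $(U_iK_i)^\perp$, so that $P_{X_i}(q)=q-Q_i(q-x^\star)$. We give the method additional information, in the spirit of the block Krylov reduction of [21].

Maintain a subspace $A$, initially $\{0\}$, and put $E=A+\mathbb Rx^\star$. At a query $(q,i)$, first add $q$ to $A$. Then disclose $Q_ix^\star$ and $Q_i|_A$, and replace $A$ by $A+Q_iE$. At the end, add $\hat x$ to $A$. The dimension of $A$ is bounded in terms of $N$.

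*Two probabilistic facts.* Given the seed and the disclosed data, the law of $(x^\star,Q_1,\dots,Q_m)$ is invariant under orthogonal maps that fix $A$ pointwise. This follows by induction, since conditioning an invariant law on an equivariant statistic preserves invariance under the stabilizer of its value. Thus $P_{A^\perp}x^\star$, if nonzero, has a uniform direction in $A^\perp$. Every unit vector $v\perp A$ that the method adds therefore satisfies $\|P_Ev\|\to0$ in probability.

The growth of $E$ is an exploration, which we pad to a fixed length. Give label $0$ to $x^\star$ and to directions added by the method, and label $i$ to directions produced by $Q_i$. Fix $c_i'\in(c_i,1)$. By Lemma 2.6 and the law of large numbers, with probability tending to one,
$$
\|Q_if\|^2\le c_i'\|f\|^2\qquad(f\in F_i,\ 1\le i\le m). \tag{5}
$$

*A dual vector.* We maintain $\ell\in E$ with $\ell\perp A$ and $\langle\ell,x^\star\rangle=1$, starting from $\ell=x^\star$. At the end, this gives $\|\hat x-x^\star\|\ge1/\|\ell\|$.

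When $v$ is added, subtract $\langle\ell,v\rangle P_{E^\perp}v/\|P_{E^\perp}v\|^2$ from $\ell$. This increases $\|P_{O_0}\ell\|^2$ by $o(1)\|\ell\|^2$ and changes no other component.

Now consider a disclosure for set $i$. Let $G\subset F_i$ be the foreign space at the previous visit to this set, or $\{0\}$ if there was none. Inductively, $O_i\subset G+Q_iG$ and $Q_iG\subset A$. Hence the enlarged $E$ equals $F_i+Q_iF_i$, which preserves this property.

By (5), the operator $T=P_{F_i}(\mathrm{Id}-Q_i)|_{F_i}$ is at least $(1-c_i')\mathrm{Id}$. Put
$$
\ell'=(\mathrm{Id}-Q_i)T^{-1}P_{F_i}\ell.
$$
Then $\ell'$ is orthogonal to the range of $Q_i$. Moreover, $\ell'-\ell$ is orthogonal to $F_i$ and to $Q_iG$, hence to the old $E$. So $\ell'$ has the required properties and the same foreign components as $\ell$. Finally, $\|\ell'\|^2=\langle T^{-1}P_{F_i}\ell,P_{F_i}\ell\rangle$, and therefore
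$$
\|P_{O_i}\ell'\|^2\le\frac{c_i'}{1-c_i'}\Big(\|P_{O_0}\ell\|^2+\sum_{l\ne0,i}\|P_{O_l}\ell\|^2\Big).
$$
This is recursion (2) with $\beta=0$ and constants $c_i'$, except that the term $1$ becomes $1+o(1)$. Taking each $c_i'$ close to $c_i$ completes the proof. ∎

Theorems 3.2 and 4.1 identify the asymptotic minimax relative error after $N$ projections as $(\Pi_N^\star)^{-1/2}$. Lemma 2.4 then has three consequences.

- If $\sum_i c_i<1$, this error stays above $(1-\sum_i c_i)^{1/2}$. In that case the subspaces have other common points, so the threshold concerns recovery of $x^\star$.
- No method that visits the sets cyclically has a dimension-free rate below $\rho$ per sweep.
- If $m=2$ or the $c_i$ are equal, the same holds for every projection method.

For example, three sets with $c_i=1/2$ have optimal rate $\varphi^{-1/2}$ per projection, where $\varphi$ is the golden ratio.

### 4.2 Linear inverse problems

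**Corollary 4.2.** Fix $0<r<\gamma<1$. Let $Y\ni x^\star$ be a closed set such that $Y-x^\star$ satisfies one of the conditions of Proposition 2.3. Let $A$ be a $\lceil\gamma n\rceil\times n$ standard Gaussian matrix, and put $X=\{x:Ax=Ax^\star\}$. Then the conclusion of Theorem 3.5 holds for $(X,Y)$, with $\nu=0$ and
$$
\rho^2=\frac{r(1-\gamma)}{\gamma(1-r)}.
$$

*Proof.* The kernel of $A$ is a uniformly rotated subspace satisfying $\mathrm S(\gamma,0)$. Algorithm 2 is equivariant in law under rigid motions, so an independent rotation of the whole problem about $x^\star$ puts us in Definition 2.1. Solve (3) with $c_1=\gamma$ and $c_2=1-r$. ∎

Table 1 compares guarantees in terms of $\delta=\delta(Y-x^\star)$. The last row includes sparse vectors, low-rank matrices and finite sets.

| Method | Set $Y$ | Condition | Squared rate | Horizon |
|---|---|---|---|---|
| Projected gradient [11, Theorem 2.2] | closed | $\gamma>32\delta$ | $32\delta/\gamma$ | unlimited |
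| Message passing [12, Section 7.2] | convex | $\gamma>\delta$ | $\delta/\gamma$ | fixed |
| Algorithm 2 | star-shaped about $x^\star$ | $\gamma>\delta$ | $\frac{\delta(1-\gamma)}{\gamma(1-\delta)}$ | $e^{\Omega(n)}$ |
| Algorithm 2 | closed | $\gamma>4\delta$ | $\frac{4\delta(1-\gamma)}{\gamma(1-4\delta)}$ | $e^{\Omega(n)}$ |

*Table 1. Rates for large $n$, up to an arbitrarily small loss. The first two methods multiply by $A$ and $A^\top$ instead of projecting onto $X$. The first also allows $\delta$ to vanish with $n$.*

## 5 Conclusions

For closed sets in random position, the slopes of the distance profiles determine the minimax projection complexity in high dimension. A relaxation parameter measured from a single projection attains it, without convexity or smoothness.

The constants $L$, $n_0$ and $1/\kappa$ are large, and no numerical performance is claimed. Theorem 3.5 has an exponential horizon rather than an infinite one. It also uses cyclic orders, and it remains open whether the best noncyclic rate for unequal $c_i$ can be sustained for as long.

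## Appendix A. Proof of Lemma 3.1

Constants depend only on $c,B$, and we discard rare events as needed. Write $U=U_i$ and $D=D_{K_i}$. Since $z\perp b_p$ and $\|\xi-b_p\|\le\varepsilon$, we have $1/2\le\|q\|\le B+2$ and $\operatorname{dist}(q,F)\le e_0$. Decompose
$$
d=\lambda q+\lambda'v,\qquad v\perp q,\quad\lambda'\ge0,
$$
where $v$ is a unit vector, or $v=0$ if $\lambda'=0$.

**Step 1: the angle between $d$ and $q$.** For fixed $\omega\in\mathbb R^p$, the vector $h_\omega=\sum_l\omega_lh_l$ is $\|\omega\|$ times a probe. Gaussian concentration for the distance function, a union bound over an $\varepsilon$-net of coefficients, and Lemma 2.6 give
$$
|\operatorname{dist}(x,X_i)-D(\|x\|)|\le CJ\varepsilon\qquad(x\in F,\ \|x\|\le2B+4).
$$
The slope condition then yields $\sqrt c\,\|q\|-Ce_0\le\|d\|\le\|q\|+\varepsilon$. For $0<t\le1$, it also yields
$$
\|d+tq\|\ge\operatorname{dist}((1+t)q,X_i)\ge\|d\|+\sqrt c\,t\|q\|-Ce_0.
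$$
Squaring and taking $t=\sqrt{e_0}$ gives $\langle d,q\rangle\ge\sqrt c\,\|d\|\|q\|-C\sqrt{e_0}$. For small $\eta_0$, therefore,
$$
c/2\le\lambda\le2,\qquad\lambda'/\lambda\le(a^{-1/2}+C\sqrt{e_0})\|q\|. \tag{6}
$$

**Step 2: the correlation of $v$ with the probes.** Let $x\in\mathbb R^{p-1}$ be the coordinate vector of $z$. Fix a point $\bar x$ in an $\varepsilon$-net of the ball of radius $B$, and work on the event $\|x-\bar x\|\le\varepsilon$. Set $\omega_p=1$. For $l<p$, set $\omega_l=0$ if $l$ has label $i$, and $\omega_l=\bar x_l$ otherwise. Put
$$
f=\sum_l\omega_lb_l,\qquad f_j=\sum_{l>j}\omega_lb_l.
$$
The norms $\|f_j\|\ge1$ and $\|f-f_j\|$ are deterministic, and $\|f-P_Fq\|\le2\varepsilon$.

For unit vectors $u\perp\omega$, write $g_u=Uh_u$. We claim that
$$
|\langle g_u,v\rangle|\le Ce_j\qquad\text{if }u_1=\dots=u_j=0, \tag{7}
$$
$$
|\langle g_u,v\rangle|\le\frac{1+\|f-f_j\|}{\|f_j\|}\,\|P_Oz\|+Ce_j\qquad\text{in general}. \tag{8}
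$$

We have $U^\top v=\psi(U^\top q)$ for a deterministic Borel map $\psi$ with $\|\psi\|\le1$. Write
$$
U^\top q=h_\omega+e+e',\qquad e=\sum_{l\le j,\ \text{label }i}\bar x_l\,U^\top b_l.
$$
The vector $e$ is $\mathcal F_j$-measurable and has a deterministic norm $A\le\|P_Oz\|+\varepsilon$. The vector $e'$ is $\mathcal F_{p-1}$-measurable, because $h_p=U^\top\xi$. By Lemma 2.6, its norm is at most the deterministic number
$$
A'=\Big(\sum_{l>j,\ \text{label }i}\bar x_l^2\Big)^{1/2}+(1+B\sqrt J)\varepsilon\le Ce_j.
$$
In the probability estimates below, replace $e'$ by $0$ whenever $\|e'\|>A'$.

Since $h_u$ and $h_\omega$ are independent, $\mathbb P(\langle h_u,\psi(h_\omega)\rangle>t)\le e^{-nt^2/2}$ for all $t>0$. Shift $h_l$ by $\omega_le/\|f_j\|^2$ for each $l>j$. These probes are independent of $\mathcal F_j$, and the total shift has norm $A/\|f_j\|$. It changes $h_\omega$ into $h_\omega+e$. Because $u\perp\omega$, it changes $h_u$ by at most $A\|f-f_j\|/\|f_j\|^2$. Lemma 2.7 gives
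$$
\mathbb P\Big(\langle h_u,\psi(h_\omega+e)\rangle>t+A\,\frac{1+\|f-f_j\|}{\|f_j\|}\Big)\le e^{-nt^2/2}.
$$
If $u_1=\dots=u_j=0$, the same bound holds without the term containing $A$, since $h_u$ is then independent of $(\mathcal F_j,h_\omega)$.

Next shift $h_p$ by $e'$. This costs $A'$ in Lemma 2.7 and changes $h_u$ by at most $A'$. So both bounds hold for $\psi(h_\omega+e+e')$ after adding $2A'$ to the threshold. Take $t=\varepsilon$, and use a union bound over $\bar x$, $j$, and symmetric $\varepsilon$-nets of the admissible $u$. Passing from the nets to all $u$ costs at most $2\sqrt J\varepsilon$. This proves (7) and (8).

**Step 3: the four estimates.** If $u$ vanishes at the indices with label $i$, we may replace $g_u$ by $\sum_lu_lb_l$ at a cost $\sqrt J\varepsilon$. Also, $|\langle v,f\rangle|=|\langle v,f-q\rangle|\le Ce_0$. Hence (7) with $j=0$ gives $\|P_Fv\|\le Ce_0$. It follows that $\alpha=\|\xi\|^2/\langle d,\xi\rangle$ satisfies
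$$
\alpha=1/\lambda+O(e_0),\qquad y=(1-\alpha\lambda)q-\alpha\lambda'v=-(\lambda'/\lambda)v+O(e_0). \tag{9}
$$
Together with (6), this proves (a). Taking $u$ to be the $l$-th coordinate vector in (7), with $j=0$, proves (d).

By (7) and the exact expression in (9), $P_{F\cap E_j^\perp}y=\chi f_j+O(e_j)$ for some scalar $\chi$. The calibration gives $\langle y,\xi\rangle=\langle z,\xi\rangle=O(\varepsilon)$, hence $\langle y,b_p\rangle=O(\varepsilon)$. Since $\langle f_j,b_p\rangle=1$, we obtain $\chi=O(e_j)$. This proves (b).

For (c), note that $\|f-f_j\|\le\|P_{E_j}z\|+\varepsilon$ and $\|q\|\le\|f_j\|+\|f-f_j\|+Ce_0$. By (6), (8) and the exact expression in (9), the component of $P_Fy$ orthogonal to $f$ satisfies the bound in (c). By (b), used at $j$ and at $0$, the component along $f$ is at most
$$
\frac{|\langle y,f_j\rangle|+|\langle y,f-f_j\rangle|}{\|f\|}\le Ce_j+Ce_0\|f-f_j\|.
$$
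This is absorbed by enlarging $C$ in (c). ∎

## Appendix B. Proof of Proposition 3.4

Take $x^\star=0$ and $R=1$. Constants now depend only on the $c_i$ and $\beta$. The notation $o(1)$ refers to $L\to\infty$, uniformly in $k\le L$, $n$ and the sets. Put
$$
\eta=\sqrt\varepsilon,\qquad\Delta=\eta+\rho_\beta^{W/m}.
$$
Both decay faster than every power of $L$. By Lemma 2.4, $s_k$ and $w_k$ are comparable to $\rho_\beta^{-2k/m}$.

Use the exploration from Theorem 3.2, now choosing $b_{2k+1}$ so that $\tilde y_k\in E_{2k+1}$. The fresh variable at this stage is $U_{i_k}^\top\xi_k'$. We use it in Lemma 2.6, so that $g_{2k+1}=\xi_k'$ for set $i_k$. The vector $\xi_k'$ itself is not revealed, since the algorithm uses it only through $\tilde y_k$.

Discard the rare events of Lemma 3.1 at all steps, with $B=2/\beta$ and $J=2L+1$. We may also assume that $|\|\xi_k'\|-1|\le\varepsilon$, and that $\xi_k'$ has projection of norm at most $\varepsilon$ onto the span of $E_{2k}$, $d_k$ and the earlier $\xi_l'$. The rest of the proof is deterministic.

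Let $H_t=E_{2t+1}$ for $t\ge1$, and $H_t=\{0\}$ for $t\le0$. Define
$$
\mu_k^t=\sqrt{s_k}\max_{y\in\{\tilde y_k,y_k\}}\|P_{F_{i_k}\cap H_t^\perp}y\|,\qquad\bar\mu_k=\max_{l\le k}\mu_l^0,
$$
where empty maxima are zero. We prove by induction that
$$
s_k\|\tilde y_k\|^2\le1,\qquad s_k\|y_k\|^2\le1,\qquad\bar\mu_k\le\eta. \tag{10}
$$
Assume this before step $k$. By (4), Lemma 3.1 applies at every step up to $k$, after rescaling, with $e_0\le C\eta$. Thus the estimates derived below hold at all these steps with the same constants. Part (a) gives
$$
s_k\|\tilde y_k\|^2\le(1-\beta)(1+\beta^2)+\beta^2+o(1)\le1-\beta/3. \tag{11}
$$

**Step 1: the affine projection removes old directions.** Let $S=\{l\le k-W:i_l=i_k\}$ and $O'=O_{i_k}\cap H_{k-W}$, so that $\dim O'=|S|$. For $l,l'\in S$,
$$
\sqrt{s_l}\,\langle\tilde y_l,\xi_{l'}'\rangle=\beta\,\mathbf 1_{l=l'}+O(\eta).
$$
This follows from the assumed bounds on the probes, together with Lemma 3.1(d) when $l'<l$. The $\xi_l'$ are orthonormal up to $O(\varepsilon)$. Hence the matrix with columns $\sqrt{s_l}\,\tilde y_l$, $l\in S$, has least singular value at least $\beta-o(1)$.

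Both $\sqrt{s_l}\,P_{O'}\tilde y_l$ and $v_l=\sqrt{s_l}(\tilde y_l-\tilde y_k)$ are within $C\Delta$ of the corresponding column. The former vectors are therefore a basis of $O'$. The latter have least singular value at least $\beta/2$, and their span $V$ satisfies $\|P_V-P_{O'}\|\le CL\Delta$.

By definition, $y_k=\tilde y_k+P_V(q_k-\tilde y_k)$. Since $\sqrt{s_k}\,\|P_{O'}q_k\|\le C\eta$, we obtain
$$
\sqrt{s_k}\,\|y_k-(\mathrm{Id}-P_{O'})\tilde y_k\|\le CL\Delta.
$$
With (11), this proves the first two parts of (10). With Lemma 3.1(b), it also gives
$$
\sqrt{s_k}\,\|P_{H_{k-W}}y_k\|\le CL\Delta. \tag{12}
$$

Write $y_k=\tilde y_k+\sum_{l\in S}\chi_lv_l$. Then $\|\chi\|\le Cs_k^{-1/2}$, so $\sum_l|\chi_l|\sqrt{s_l}=o(1)$. Consequently, for $P=P_{F_{i_k}\cap H_t^\perp}$ and any $t$,
$$
\sqrt{s_k}\,\|Py_k\|\le(1+o(1))\sqrt{s_k}\,\|P\tilde y_k\|+CL\max_{l\le k-W}\mu_l^t. \tag{13}
$$

**Step 2: errors in recent directions.** We have $\mu_l^t=0$ for $l\le t$. Lemma 3.1(b) and (13) give $\mu_k^t\le CL(\max_{l<k}\mu_l^t+L\varepsilon)$. For large $L$, it follows that
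$$
\mu_k^t\le L^{3(k-t)}\varepsilon\qquad(0\le t<k). \tag{14}
$$

**Step 3: errors in all directions.** Put $t=\max\{0,k-W-m\}$ and $\Gamma=L^{3(W+m)}\varepsilon$. Then $\|P_{H_t}z_k\|/\tau_k=o(1)$. This is trivial if $t=0$. Otherwise it follows from (12) at the steps in $I_k$, and from $w_k^{-1/2}\le C\Delta$, which controls the contribution of $z$.

Set $Z_l=s_lP_{F_{i_l}}y_l$ and $\bar a_k=s_k/w_k=(1-\beta)a_{i_k}$. Apply Lemma 3.1(c) with $E_j=H_t$, bound its last term by (14), and use (13) with the projector $P_{F_{i_k}}$. Since $(1+o(1))\,\bar a_k\,a_{i_k}^{-1/2}\le\sqrt{\bar a_k}$ for large $L$, we obtain
$$
\|Z_k\|\le\sqrt{\bar a_k}\sum_{l\in I_k}\|P_{O_{i_k}}Z_l\|+CL\sqrt{s_k}\,(\Gamma+\bar\mu_{k-W}). \tag{15}
$$

For $l\in I_k$, put $\pi_{lk}=\|P_{O_{i_k}}Z_l\|^2/\|Z_l\|^2$, with $0/0=0$. In a cyclic order, each output is used at most once by each other set. The own spaces are orthogonal, so $\sum_k\pi_{lk}\le1$.

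Consider paths $l=k_0<\dots<k_p=k$ with $k_{h-1}\in I_{k_h}$. They satisfy
$$
\sum_{\text{paths}}\prod_{h=1}^p\pi_{k_{h-1}k_h}\le1,\qquad\sum_{\text{paths}}\prod_{h=1}^p\bar a_{k_h}\le\frac{s_k}{s_l}.
$$
The first sum is the probability that a sub-Markov chain started at $l$ visits $k$. The second bound follows by expanding (2).

Expanding (15) along these paths and applying Cauchy–Schwarz now gives
$$
\|Z_k\|/\sqrt{s_k}\le CL^2(\Gamma+\bar\mu_{k-W}).
$$
The same bound at the steps in $I_k$, together with (4) and Lemma 3.1(b), controls the foreign component of $\tilde y_k$. Thus $\bar\mu_k\le L^3(\Gamma+\bar\mu_{k-W})$ for large $L$. Iterating at most $\sqrt L+1$ times yields
$$
\bar\mu_k\le\exp(C\sqrt L\log L)\,\varepsilon\le\sqrt\varepsilon,
$$
because $\varepsilon=\exp(-L^{2/3})$. This closes the induction, and (10) at $k=L$ proves the proposition. ∎
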